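\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DFB}{\mathsf{D}_{\mathrm{FB}}}
\newcommand{\DHS}{\mathsf{D}_{\mathrm{HS}}}
\newcommand{\DOW}{\mathsf{D}_{\mathrm{OW}}}

\begin{document}

\title{Diversity versus Rate over Molecular Timing Channels: Low-Rate Limits with and without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $M$ identical particles are released together at one of two times $\Delta$ apart, first-arrival (FA) detection attains an error exponent per particle, or diversity gain, of $\DFA(\Delta)=-\log\Pr\{Z>\Delta\}$, where $Z$ is the propagation delay. We ask how much diversity can be kept when the particles carry a long message at $R$ nats per unit time and may be released on any schedule. We consider independent delays whose density has an exponential or an algebraic tail, and let $R\to0$ after the message length has grown. When particles greatly outnumber message nats, we prove that no scheme, even with ideal feedback, has a gain above $(1+o(1))\DFA(1/R)$, and that a short handshake over a noisy molecular return link attains this limit. At $r$ nats per particle, $1/R$ is replaced by $r/((e^r-1)R)$. Without a return link, and for tail probabilities of order $z^{-\alpha}$, the optimal gain is asymptotically the fraction $\min\{1,(1+\alpha)/(2\alpha)\}$ of the limit. In particular, for L\'evy delays of scale $c$ it is $\frac12\log(1/(cR))+O(1)$, with or without feedback. For exponential tails, which include the inverse Gaussian, and $r=0$, the fraction lies between $1/(4e)$ and $\log 2$. In that case the handshake asymptotically improves on every one-way scheme by at least $44\%$.
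\end{abstract}

\section{Introduction}

A timing channel carries information in the instants at which signals are sent. Such channels arise in queues \cite{AV}, in covert communication \cite{GH}, and in molecular communication \cite{SEA,RM,FMEG}, where identical particles reach an absorbing receiver after random delays. The delay is L\'evy distributed under pure diffusion and inverse Gaussian (IG) under diffusion with drift. Exponential delays are a third standard model.

Murin, Chowdhury, Farsad and Goldsmith \cite{MCFG} asked how the reliability of a single transmission grows with the number $M$ of particles. They named the exponential decay rate of the error probability in $M$ the \emph{system diversity gain}. Their transmitter sends one bit by releasing all particles at time $0$ or at time $\Delta$. Under unimodality assumptions they showed that the first-arrival (FA) detector has gain
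\begin{equation}\label{eq:FA}
\DFA(\Delta)\triangleq-\log\bigl(1-F_Z(\Delta)\bigr),
\end{equation}
where $F_Z$ is the distribution function of the delay. They proved that this detector is optimal for nonincreasing densities, and found it nearly optimal in IG and L\'evy examples.

The application that motivates \cite{MCFG} is a sensor with several bits to report. Larger constellations are treated in \cite[Sec.~VI]{MFCG1} and \cite[Remark~7]{MFCG2}, again with simultaneous release. With $L$ messages in a window of length $\Delta$, neighboring release times are then only $\Delta/(L-1)$ apart. Preserving the gain requires a window exponentially long in the number of bits. Giving each bit its own slot and its own particles avoids this, but divides the gain by the number of bits. Either way, the gain vanishes for long messages at a positive rate.

This raises the molecular counterpart of the diversity--multiplexing question \cite{ZT}: what is the largest diversity gain at a given rate, over all transmitters and receivers? The capacity results of \cite{RM,FMEG,EC} do not address it. Error exponents have been studied for the exponential single-server queue \cite{Ari,WA}, but we know of no earlier answer for independently delayed particles.

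We answer the question to first order for long messages at low rates $R=(\log L)/\Delta$, for densities with exponential or algebraic tails, except for one constant noted below. When $M\gg\log L$ and feedback is allowed, the optimal gain is
\[
(1+o(1))\,\DFA\!\left(\frac{\Delta}{\log L}\right).
\]
Thus the whole message can be protected as well as a single bit that has all $M$ particles, and the time allotted to one nat, to itself. The upper bound allows the transmitter to see every arrival instantly. The matching scheme needs only one short reply over a noisy molecular link.

We also determine when that reply is needed. If the tail probability has order $z^{-\alpha}$, one-way schemes are first-order optimal exactly when $\alpha\le1$, which covers pure diffusion. For $\alpha>1$ they attain the fraction $(1+\alpha)/(2\alpha)$ of the optimum. For exponential tails and $M\gg\log L$, the fraction lies between $1/(4e)$ and $\log2$. We do not determine its exact value.

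The proofs draw on several earlier ideas. The converse is a change of measure, as in Haroutunian's feedback bound \cite{Har}. Its auxiliary channel is a batch-service gate modeled on Hammersley's process \cite{AD}, and our main list code uses the same mechanism backward in time. Related reversibility properties of batch queues appear in \cite{Mar}. Batching jammers and coding against adversarial delays are studied in \cite{GH,SV,KS}. Our gate adjusts its own speed, which keeps the bound tight under feedback. The handshake is a two-message protocol in the sense of Orlitsky \cite{Orl}, with hashing modulo a prime as in \cite{FKS}. The one-way results use the product-distance criterion for fading channels \cite[Ch.~3]{TV}, Gilbert--Varshamov and Plotkin arguments, and the idea of finding a nearly symmetric pair of codewords \cite{SGB,Kom}.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states and proves the results, with three lemmas proved in the appendices. Section~\ref{sec:ex} treats the exponential, IG and L\'evy densities, and Section~\ref{sec:conc} concludes.

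{\bf\slshape Notation:} Logarithms are natural and $t^+=\max\{t,0\}$. Vectors are boldface and are compared coordinatewise. We write $A\sim B$ if $A/B\to1$. The set of \emph{schedules} of length $n$ is $\mS_n=\{\xv:0\le x_1\le\dots\le x_n\le\Delta\}$.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We keep the physical assumptions of \cite{MCFG}: the terminals share a clock, release and arrival times are exact, and the particles are indistinguishable, travel independently, and are absorbed on arrival. We drop the requirement that they be released together.

A message $W$ is uniform on $\{1,\dots,L\}$, and $k\triangleq\log L$. Exactly $M$ particles are released during $[0,\Delta]$, so their number carries no information. The transmitter's particles are indexed in order of release. Particle $m$ leaves at $X_m$ and arrives at
\begin{equation}
Y_m=X_m+Z_m,
\end{equation}
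where the $Z_m$ are i.i.d.\ with density $f_Z$ on $(0,\infty)$. The receiver sees the sorted arrivals $Y_{(1)}\le Y_{(2)}\le\cdots$. We compare three classes of schemes.

\begin{itemize}
\item \emph{One-way (OW).} The schedule is a function of $W$. The receiver may wait for all arrivals.
\item \emph{Handshake (HS).} The window has three fixed phases, used in turn by the transmitter, the receiver, and the transmitter. Each phase has a fixed number of particles, and the three numbers sum to $M$. The receiver sends over a separate link whose delays are i.i.d.\ with an arbitrary fixed density. It must decide at time $\Delta$.
\item \emph{Ideal feedback (FB).} A release at time $t$ may depend on $W$, on independent shared randomness $U$, and on all arrivals up to $t$. Particles still unreleased at $\Delta$ are released then. The receiver may wait for all arrivals.
\end{itemize}

The third class contains the other two. To emulate a handshake, the transmitter simulates the reply and its delays, and releases the spare particles at time $\Delta$.

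\begin{definition}
Let $R>0$ and $0\le r<\infty$. An $(R,r)$-sequence is a sequence of triples $(M,L,\Delta)$ along which
\[
k\to\infty,\qquad k/\Delta\to R,\qquad k/M\to r.
\]
Let $P_\varepsilon$ be the least average error probability in a given class. We write $\mathsf D\le d$ if $\limsup(-M^{-1}\log P_\varepsilon)\le d$ along every $(R,r)$-sequence, and $\mathsf D\ge d$ for the corresponding statement about $\liminf$. Asymptotic equalities assert both bounds. The gains of the three classes are $\DOW$, $\DHS$ and $\DFB$.
\end{definition}

The order of limits in \cite{MCFG}, where $M\to\infty$ first, falls under $r=0$. Our results are expressed through the \emph{effective spacing}
\begin{equation}\label{eq:s}
s\triangleq\lim\frac{\Delta}{M(L^{1/M}-1)}=\frac{r}{(e^r-1)R}\le\frac1R .
\end{equation}
Expressions in $r$ are extended to $r=0$ by continuity, so $s=1/R$ there.

Two of our schemes use \emph{grouped release}. The particles form $n$ groups of size $g$. Group $j$ is released at $x_j$, where $\xv\in\mS_n$, and any leftover particles at $\Delta$. The receiver reads $y_j=\min\{Y_{((j-1)g+1)},\Delta\}$. Since $Y_{(m)}\ge X_m$ for all $m$ and $\sum_m(Y_{(m)}-X_m)=\sum_mZ_m$, we have
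\begin{equation}\label{eq:group}
\yv\in\mS_n,\quad \yv\ge\xv,\quad g\sum_{j=1}^n(y_j-x_j)\le\sum_{m=1}^MZ_m .
\end{equation}

\subsection{Random Propagation Model}

\begin{definition}
The density $f_Z$ has an \emph{exponential tail} of rate $\lambda\in(0,\infty)$ if $z^{-1}\log f_Z(z)\to-\lambda$ as $z\to\infty$. It has an \emph{algebraic tail} of index $\alpha>0$ if, for some $C,z_0>0$,
\begin{align*}
f_Z(z)&\le C(1+z)^{-1-\alpha}, && z>0,\\
f_Z(z)&\ge C^{-1}z^{-1-\alpha}, && z\ge z_0 .
\end{align*}
\end{definition}

Unimodality is not assumed, and we take \eqref{eq:FA} as the definition of $\DFA$. As $s\to\infty$, $\DFA(s)\sim\lambda s$ in the first case and $\DFA(s)=\alpha\log s+O(1)$ in the second. We also use the upper-tail Cram\'er function
\[
\Lambda_Z^*(v)=\sup_{\tau\ge0}\{\tau v-\log\E e^{\tau Z}\}.
\]
It is nondecreasing and left-continuous, and Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
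\Pr\Bigl\{\sum_{m=1}^MZ_m>Mv\Bigr\}\le e^{-M\Lambda_Z^*(v)}.
\end{equation}
For an exponential tail, $\E e^{\tau Z}<\infty$ for all $\tau<\lambda$. Hence $\Lambda_Z^*(v)\ge(\lambda-o(1))v$ as $v\to\infty$.

\section{System Diversity Gain under Different Forms of Interaction}\label{sec:main}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Fix $f_Z$ and $r$, and let $R\to0$, so that $s\to\infty$.
\begin{enumerate}
\item If $f_Z$ has an exponential or an algebraic tail, then
\[
\DHS\sim\DFB\sim\DFA(s).
\]
\item If $f_Z$ has an algebraic tail of index $\alpha$, then
\[
\DOW\sim\min\Bigl\{1,\frac{1+\alpha}{2\alpha}\Bigr\}\DFA(s).
\]
For $\alpha<1$, all three gains equal $\DFA(s)+O(1)$.
\item If $f_Z$ has an exponential tail and $r=0$, then
\[
\frac1{4e}-o(1)\le\frac{\DOW}{\DFA(s)}\le\log2+o(1).
\]
\end{enumerate}
\end{theorem}

We treat the three classes in turn and assemble the proof in Section~\ref{sec:assemble}. Theorems~\ref{thm:fb} and \ref{thm:hs} hold at every rate.

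\subsection{Ideal Feedback}

\begin{theorem}\label{thm:fb}
Suppose that a density $f_G$ on $(0,\infty)$ and constants $a$ and $b\ge0$ satisfy
\begin{equation}\label{eq:minor}
f_Z(h+z)\ge e^{-a-bh}f_G(z),\qquad h\ge0,\ z>0 .
\end{equation}
Then $\DFB\le a+bs$.
\end{theorem}

The idea is to erase the message by holding the particles for an average time close to $s$. Condition \eqref{eq:minor} then bounds from below the probability that the true delays do the same.

The holding is done by a gate. Fix $q>0$ and $\gamma\ge2$, put $V=M\log(1+1/q)$, and let $t\in[0,1]$ denote time in units of $\Delta$. Released particles wait at the gate and pass it in batches, in order of release. The \emph{record} $(t_i,j_i)_{i=1}^n$ lists the times $t_i<1$ and the sizes of the batches. Let $Q_t$ be the number of particles waiting just before $t$, and let
\begin{equation}\label{eq:theta}
\theta_t=Ve^{-\gamma t}+\gamma\sum_{t_i<t}e^{-\gamma(t-t_i)} .
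\end{equation}
For each $j\in\{1,\dots,Q_t\}$, a batch of size $j$ passes with intensity $\theta_t/q$. At $t=1$ all remaining particles pass. As there are exactly $M$ particles, the record determines all passage times. Let $H_m$ be the waiting time of particle $m$, in the original time unit.

If the releases are a deterministic causal function of the record, the record has a density $p$ with respect to Lebesgue measure on the times and counting measure on the sizes. Let $p_0$ be the density of the marked point process in which each size $j\ge1$ has intensity $(\theta_t/q)(1+1/q)^{-j}$. Note that $p_0$ does not depend on the release rule.

\begin{lemma}\label{lem:gate}
Fix $\gamma\ge2$. With probability tending to one as $V\to\infty$, uniformly in $M$, $q$ and the release rule, the record satisfies
\begin{align}
p&\le e^{(1+2/\gamma)V}p_0,\label{eq:gate1}\\
\sum_mH_m&\le E_\gamma\triangleq\Bigl(1+\frac{\log(5\gamma)}{\gamma}\Bigr)q\Delta.\label{eq:gate2}
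\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:gate}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fb}]
Choose $q$ so that $V=k/(1+3/\gamma)$. Run any feedback scheme over an auxiliary channel in which particle $m$ waits at the gate and then travels for a time $G_m$. The $G_m$ are i.i.d.\ with density $f_G$. The gate is driven by its own independent randomness $\omega$, for instance by thinning Poisson processes.

We first show that the scheme fails on this channel. Condition on $U$ and on all the $G_m$. For each message the releases are now a causal function of the record, so Lemma~\ref{lem:gate} applies. The decision is also a function of the record. The decoding regions are disjoint, and $p_0$ has total mass at most one. Hence the probability that \eqref{eq:gate1} holds and the decision is correct is at most $e^{(1+2/\gamma)V}/L\to0$. After averaging,
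\begin{equation}\label{eq:fail}
\Pr\Bigl\{\text{error and }\sum_mH_m\le E_\gamma\Bigr\}\to1
\end{equation}
on the auxiliary channel.

Next, condition instead on $(W,U,\omega)$. Particles $m,m+1,\dots,M$ all arrive strictly after particle $m$ passes the gate. Therefore $H_m$ is determined by the total delays $z_i=H_i+G_i$ with $i<m$. Write $H_m=h_m(z_1,\dots,z_{m-1})$. The vector of total delays has density
\[
\prod_mf_G(z_m-h_m)\le e^{Ma+b\sum_mh_m}\prod_mf_Z(z_m),
\]
by \eqref{eq:minor}. Given $(W,U)$, the set of delay vectors that cause an error is the same on both channels. Integrate over the part of this set where $\sum_mh_m\le E_\gamma$, and average over $(W,U,\omega)$. By \eqref{eq:fail}, the true error probability is at least $(1-o(1))e^{-Ma-bE_\gamma}$. Finally, $q=1/(e^{V/M}-1)$, so
\[
\frac{E_\gamma}{M}\to\Bigl(1+\frac{\log(5\gamma)}{\gamma}\Bigr)\frac{r}{(e^{r/(1+3/\gamma)}-1)R}.
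\]
The right side tends to $s$ as $\gamma\to\infty$.
\end{IEEEproof}

\subsection{The Handshake}

\begin{theorem}\label{thm:hs}
For every density $f_Z$,
\begin{equation}\label{eq:hs1}
\DHS\ge\Lambda_Z^*(s).
\end{equation}
Moreover, for each $\epsilon\in(0,1/3)$ there is an integer $N$, depending only on $\epsilon$ and $r$, such that
\begin{equation}\label{eq:hs2}
\DHS\ge(1-3\epsilon)\,\DFA\Bigl(\frac{s}{2N}\Bigr)-\log2 .
\end{equation}
\end{theorem}

The first phase narrows the message to a short list, and the other two resolve the list at negligible cost.

\begin{lemma}\label{lem:hash}
Suppose that along every $(R,r)$-sequence there are one-way codes whose receiver, at time $\Delta$, outputs a list of at most $k^4$ messages that misses $W$ with probability at most $e^{-M(d-o(1))}$. Then $\DHS\ge d$.
\end{lemma}

\begin{IEEEproof}
The product of the absolute pairwise differences of the listed messages is at most $e^{k^9/2}$, so it has fewer than $k^9$ distinct prime factors. For large $k$ there are more than $k^9$ primes below $k^{10}$. Hence the listed messages are distinct modulo some prime $P<k^{10}$. The receiver sends $P$, and the transmitter answers with $W\bmod P$.

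Each number has $20$ digits in base $\lceil\sqrt k\rceil$. A digit is sent by releasing $g$ particles together at the start of one of $\lceil\sqrt k\rceil$ slots of length $\sigma=k^{1/4}$. Let $\delta$ be the larger of the probabilities that a forward or a return delay is at least $\sigma$. Then $\delta\to0$, and we take $g=1+\lfloor M/\sqrt{\log(1/\delta)}\rfloor$. The two phases use $40g=o(M)$ particles and time $O(k^{3/4})=o(\Delta)$. What remains for the first phase is still an $(R,r)$-sequence.

Suppose a digit uses particles $j+1,\dots,j+g$ on its link. It is read from the slot that contains the $(j+1)$th arrival on that link. This arrival cannot precede the release. It comes after the correct slot only if at least $g$ of the first $j+g$ particles have delay at least $\sigma$. So all digits are read correctly except with probability at most
\[
2^M\delta^g\le2^Me^{-M\sqrt{\log(1/\delta)}},
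\]
which decays faster than any exponential in $M$.
\end{IEEEproof}

The next lemma gives a list code whose size matches the converse. For $E>0$ and $\yv\in\mS_n$, let
\[
\mB(\yv)=\Bigl\{\xv\in\mS_n:\ \xv\le\yv,\ \sum_j(y_j-x_j)\le E\Bigr\}.
\]

\begin{lemma}\label{lem:list}
If $k\ge6$ and $6n^2L\le(1+\Delta/E)^n$, then there are $L$ codewords in $\mS_n$ such that every $\mB(\yv)$ contains fewer than $3nk$ of them.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hs}]
Fix $0<v<s$. Use grouped release with $g=\lceil M/k^2\rceil$ and $n=\lfloor M/g\rfloor\le k^2$, and put $E=Mv/g$. Then $gn/M\to1$ and $E/n\to v$. Also $k/n\to r$, because $k/M\le gk/M\le k/M+1/k$. Therefore
\[
\frac nk\log\Bigl(1+\frac\Delta E\Bigr)\to\frac1r\log\Bigl(1+\frac r{Rv}\Bigr)>1,
\]
since the middle expression equals $1$ at $v=s$. So Lemma~\ref{lem:list} applies for large $k$. The receiver lists the codewords in $\mB(\yv)$, of which there are at most $3k^3\le k^4$. By \eqref{eq:group}, the list contains $W$ unless $\sum_mZ_m>Mv$. Now \eqref{eq:chernoff} and Lemma~\ref{lem:hash} give $\DHS\ge\Lambda_Z^*(v)$. Letting $v\uparrow s$ proves \eqref{eq:hs1}.

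For \eqref{eq:hs2}, divide the window into $n=\min\{M,\lceil k\rceil\}$ equal frames. Assign to each frame one burst of $\lfloor M/n\rfloor$ or $\lceil M/n\rceil$ particles, $M$ in total. Each burst has at most $2M/n$ particles, and for large $k$,
\begin{equation}\label{eq:frames}
k/n\le r+1,\qquad \Delta/n\ge s/2 .
\end{equation}
Split each frame into $N$ slots. A codeword selects one slot per frame and releases the burst at its start. Put $\ell=\lceil2/\epsilon^2\rceil$. A uniformly random word agrees with a given word in more than $n/\ell^2$ frames with probability at most $2^nN^{-n/\ell^2}$. This is at most $1/L$ if $\log N\ge\ell^2(r+2)$. Greedy selection thus gives $L$ codewords, any two of which share at most $n/\ell^2$ slots.

Call a slot busy if it receives at least $\epsilon M/n$ arrivals. There are at most $n/\epsilon$ busy slots. List the codewords that have at least $\epsilon n$ busy slots. The list has fewer than $\ell$ members, since $\ell$ members would account for at least $\ell\epsilon n-n/2>n/\epsilon$ busy slots.

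Suppose at least $3\epsilon M$ particles arrive within their slot of release. At most $\epsilon M$ of them do so in slots that are not busy, and each slot accounts for at most $2M/n$ of them. Then at least $\epsilon n$ of the selected slots are busy, and $W$ is listed. A miss therefore requires more than $(1-3\epsilon)M$ delays of at least $s/(2N)$. This has probability at most $2^Me^{-(1-3\epsilon)M\DFA(s/(2N))}$, and Lemma~\ref{lem:hash} gives \eqref{eq:hs2}.
\end{IEEEproof}

\begin{remark}
The list decoder behind \eqref{eq:hs1} combines the two simple detectors compared in \cite{MCFG}. Like the FA detector, it rejects a schedule if some arrival is too early for it. Like the linear detector, it thresholds a sum of arrival times. It never evaluates $f_Z$.
\end{remark}

\subsection{One-Way Transmission}

\begin{theorem}\label{thm:ow}
Fix $f_Z$ and $r$, and let $R\to0$.
\begin{enumerate}
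\item For an algebraic tail of index $\alpha$, put $\alpha_*=\min\{\alpha,(1+\alpha)/2\}$. Then $\DOW=\alpha_*\log s+O(1)$ if $\alpha\ne1$, and $\DOW\sim\log s$ if $\alpha=1$.
\item For an exponential tail of rate $\lambda$ and $r=0$,
\[
\Lambda_Z^*\bigl(s/(4e)\bigr)\le\DOW\le(\log2+o(1))\lambda s .
\]
\end{enumerate}
\end{theorem}

The upper bounds rest on the fact that every large code has two close schedules, neither of which is predominantly later than the other. For a function $\phi$, define
\[
d_\phi(\xv,\xv')=\max\Bigl\{\sum_m\phi(u_m^+),\ \sum_m\phi((-u_m)^+)\Bigr\},
\]
where $u_m=x_m-x_m'$. Write $d_{\mathrm{lin}}$ when $\phi(h)=h$, and $d_{\log}$ when $\phi(h)=\log(1+h)$.

\begin{lemma}\label{lem:pair}
Along an $(R,r)$-sequence, for large $k$, every family of $L$ codewords in $\mS_M$ contains a pair with
\begin{equation}\label{eq:pair1}
d_{\mathrm{lin}}\le M\Bigl(\frac{\log2}{R}+o(1)\Bigr)
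\end{equation}
and a pair with
\begin{equation}\label{eq:pair2}
d_{\log}\le\frac M2\Bigl(1+\log\Bigl(1+\frac3R\Bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:pair}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ow}]
\emph{Upper bounds.} Reveal the particle indices to the receiver, so that schedule $\xv$ has output density $f_\xv(\yv)=\prod_mf_Z(y_m-x_m)$. For the codewords $\xv,\xv'$ of any two messages,
\begin{equation}\label{eq:twopoint}
P_\varepsilon\ge\frac1L\int\min\{f_\xv,f_{\xv'}\}\,d\yv .
\end{equation}
Restrict the integral to the unit cube on which $y_m-\max\{x_m,x_m'\}\in[z_0,z_0+1]$ for all $m$.

For an exponential tail and any $b>\lambda$, choose $z_0$ so that $f_Z(z)\ge e^{-bz}$ for $z\ge z_0$. The integral is then at least $e^{-Mb(z_0+1)-bd_{\mathrm{lin}}}$. With $r=0$, \eqref{eq:pair1} gives $\DOW\le b(z_0+1)+bs\log2$. As $b>\lambda$ is arbitrary, this is the upper bound in part 2.

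For an algebraic tail, the integral is at least $e^{-O(M)-(1+\alpha)d_{\log}}$. By \eqref{eq:pair2}, $\DOW\le\frac{1+\alpha}2\log s+O(1)$. Next apply Theorem~\ref{thm:fb} with $f_G$ uniform on $[s,2s]$, where $s\ge z_0$. For $z$ in this interval and $h\geq0$,
\[
f_Z(h+z)\ge C^{-1}(2s)^{-1-\alpha}e^{-(1+\alpha)h/(2s)} .
\]
So \eqref{eq:minor} holds with $a=\alpha\log s+O(1)$ and $b=(1+\alpha)/(2s)$, which yields
\begin{equation}\label{eq:fbalg}
\DOW\le\DFB\le\alpha\log s+O(1).
\end{equation}

\emph{Lower bound in part 2.} Use grouped release with $n=\lceil k\rceil$ and $g=\lfloor M/n\rfloor$, and put $E=\Delta/(4e)$. The set $\mS_n$ has volume $\Delta^n/n!$, and an $\ell_1$ ball of radius $2E$ has volume $(4E)^n/n!$. A maximal subset of $\mS_n$ with pairwise $\ell_1$ distances above $2E$ therefore has at least $e^n\ge L$ points. By \eqref{eq:group}, nearest-neighbor decoding succeeds if $\sum_mZ_m\le gE$. Since $gE/M\to s/(4e)$, the bound follows from \eqref{eq:chernoff}.

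\emph{Lower bound in part 1.} Assume first that $\alpha\ne1$, and put $\kappa=(1+\alpha)/2$. Use the frames and bursts of \eqref{eq:frames}, with frame length $S=\Delta/n$. We may assume $S\ge1$. Burst $i$ is released at a time $x_i$ in the first half of frame $i$.

For two such words write $d_i=|x_i-x_i'|$. If $x_i'$ is uniform on the half-frame, then $\E(S/d_i)^{1/2}\le4$. By Markov's inequality, a random word violates
\begin{equation}\label{eq:product}
\prod_{i=1}^n\frac S{d_i}\le16^nL^2
\end{equation}
against a given word with probability at most $1/L$. Greedy selection gives $L$ codewords such that all pairs satisfy \eqref{eq:product}.

The receiver maximizes $\prod_mw_\xv(Y_m)$ over the codewords, where
\[
w_\xv(y)=\Bigl(\frac{1+S}{1+|y-x_i|}\Bigr)^{\kappa}\ge1\quad\text{for $y$ in frame $i$},
\]
and $w_\xv(y)=1$ for $y>\Delta$. Suppose $\xv$ is sent, and let $Y$ be the arrival time of a particle from burst $i$. We claim that
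\begin{equation}\label{eq:moment}
\E\bigl\{w_{\xv'}(Y)/w_\xv(Y)\bigr\}\le C_1d_i^{-\alpha_*},
\end{equation}
where $C_1$ depends only on $f_Z$. Frame $i$ contributes at most
\[
C\int_{-\infty}^\infty\frac{dz}{(1+|z|)^{\kappa}(1+|z-d_i|)^{\kappa}}=O(d_i^{-\alpha_*}).
\]
For $\kappa<1$, this estimate follows by dropping the two ones and rescaling. For $\kappa>1$, at every $z$ one factor of the integrand is at most $(d_i/2)^{-\kappa}$, and each factor is integrable.

To land in frame $i+j$, $j\ge1$, the particle needs a delay of at least $(j-\frac12)S$. The integral of $w_{\xv'}$ over a frame is $O(S^{\max\{1,\kappa\}})$, and $\sum_j(j-\frac12)^{-2\kappa}<\infty$. The later frames thus contribute $O(S^{\max\{1,\kappa\}-2\kappa})=O(S^{-\alpha_*})$. Arrivals after $\Delta$ contribute $O(S^{-\alpha})$. Since $d_i\le S$, this proves \eqref{eq:moment}.

The particles are independent, and each burst has at most $2M/n$ of them. Markov's inequality, \eqref{eq:product}, \eqref{eq:moment} and a union bound give
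\[
P_\varepsilon\le L\,(C_1S^{-\alpha_*})^M(16^nL^2)^{2\alpha_*M/n}.
\]
By \eqref{eq:frames}, $\DOW\ge\alpha_*\log s-O(1)$. Only the upper bound on $f_Z$ was used. For $\alpha=1$ we may therefore run the argument with any index below $1$, which gives $\DOW\ge(1-o(1))\log s$.
\end{IEEEproof}

\begin{remark}
The threshold $\alpha=1$ reflects two ways to cause an error. Delaying every particle by about $s$ costs $\alpha\log s$ per particle and erases the message. Delaying half of them to precise targets costs $(1+\alpha)\log s$ per delayed particle and confuses two codewords. A handshake repairs only the second kind of error, which is the more likely kind when $\alpha>1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}

Consider an exponential tail. For $b>\lambda$, choose $z_0>0$ with $f_Z(z)\ge e^{-bz}$ for $z\ge z_0$. Condition \eqref{eq:minor} holds with $f_G$ uniform on $[z_0,z_0+1]$ and $a=b(z_0+1)$. Theorems~\ref{thm:fb} and \ref{thm:hs} give
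\[
(\lambda-o(1))s\le\DHS\le\DFB\le b(z_0+1)+bs .
\]
As $b>\lambda$ is arbitrary, part 1 follows in this case.

For an algebraic tail, \eqref{eq:hs2} gives $\DHS\ge(1-3\epsilon)\alpha\log s-O(1)$ for each fixed $\epsilon$. Together with \eqref{eq:fbalg}, this completes part 1. Parts 2 and 3 follow from Theorem~\ref{thm:ow} and \eqref{eq:fbalg}. For the last claim of part 2, note that the one-way code for algebraic tails decides at time $\Delta$. It is therefore also a handshake whose last two phases are empty.\hfill$\blacksquare$

\section{Specific Propagation Profiles\\ and Numerical Results}\label{sec:ex}

In this section $r=0$, so $s=1/R$.

\subsection{The Exponential Distribution}

Let $f_Z(z)=\lambda e^{-\lambda z}$. Then \eqref{eq:minor} holds with $f_G=f_Z$, $a=0$ and $b=\lambda$. For every $R\le\lambda$, Theorems~\ref{thm:fb} and \ref{thm:hs} give
\[
\frac\lambda R-1-\log\frac\lambda R\le\DHS\le\DFB\le\frac\lambda R .
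\]
The integral in \eqref{eq:twopoint} equals $e^{-\lambda d_{\mathrm{lin}}}$, so $\DOW\le(\lambda/R)\log2$ at every rate. In other words, the one-way gain is at most $\lambda$ times the time per \emph{bit}, whereas at low rates the handshake approaches $\lambda$ times the time per \emph{nat}. The handshake is strictly better whenever $R\le\lambda/12$. Table~\ref{tab:exp} evaluates the bounds.

\begin{table}[h]
\centering
\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
 & $\lambda/R=20$ & $\lambda/R=50$ & $\lambda/R=100$\\
\hline\hline
$\DHS,\DFB$ & $[16.00,\,20]$ & $[45.08,\,50]$ & $[94.39,\,100]$\\
\hline
$\DOW$ & $[0.22,\,13.87]$ & $[2.07,\,34.66]$ & $[5.97,\,69.32]$\\
\hline
\end{tabular}
\caption{Proved ranges for exponential delays, rounded outward.}\label{tab:exp}
\end{table}

\subsection{The Inverse-Gaussian Distribution}

The IG density with mean $\mu$ and shape $c$ has an exponential tail of rate $\lambda=c/(2\mu^2)$. For $v\ge\mu$, $\Lambda_Z^*(v)=\lambda(v-\mu)^2/v$. Hence $\DHS\ge(\lambda/R)(1-\mu R)^2$ for all $R\le1/\mu$. In terms of the drift velocity $v_0$ and the diffusion coefficient $D_0$, Theorem~\ref{thm:main} states that
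\[
\DHS\sim\DFB\sim\frac{v_0^2}{4D_0R}\qquad(R\to0).
\]
The leading term does not depend on the distance between the terminals. The handshake needs a return link on which every particle eventually arrives. That link may be slow and need not have a drift.

\subsection{The L\'evy Distribution}

The density $f_Z(z)=\sqrt{c/(2\pi z^3)}\,e^{-c/(2z)}$ has an algebraic tail of index $1/2$. As $cR\to0$, all three gains equal
\[
\frac12\log\frac1{cR}+O(1).
\]
By rescaling time, the $O(1)$ term is bounded by an absolute constant. Under pure diffusion at low rates, even ideal feedback adds only a bounded amount to the diversity gain.

\section{Conclusion}\label{sec:conc}

For long messages at low rates, and for exponential or algebraic tails, the best diversity gain with feedback is asymptotically the FA gain of \cite{MCFG}, evaluated at the effective spacing \eqref{eq:s}. One short noisy reply suffices to attain it. One-way codes attain it for algebraic tails of index at most one. They lose an explicit factor for larger indices, and at least a constant factor for exponential tails with $r=0$.

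We have not determined the one-way constant for exponential tails or the exact gain at a fixed rate. Our codes come from random or greedy selection, and we make no claim about their decoding complexity or their performance for short messages.

\appendices

\section{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

We use the likelihood formula for marked point processes \cite[Sec.~7.3]{DVJ}. If mark $j$ has predictable intensity $\mu_t(j)$ on $[0,1)$, a finite record has density
\[
\prod_{i=1}^n\mu_{t_i}(j_i)\,\exp\Bigl(-\int_0^1\sum_j\mu_t(j)\,dt\Bigr),
\]
and this density has total mass at most one.

Put $\zeta=e^{-\gamma}$, $u=V^{1/4}$ and $A=\int_0^1\theta_tQ_t\,dt/q$. By \eqref{eq:theta}, $\theta_t\ge\zeta V$. Let $p_1$ and $p_2$ be the densities obtained, for the same release rule, by multiplying the intensities of the gate by $e^\zeta$ and by $1-\sqrt V/\theta_t$, respectively. The latter factor is positive for large $V$. Under $p$, each ratio $p_i/p$ has mean at most one. By Markov's inequality, with probability at least $1-3e^{-u}$,
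\begin{equation}\label{eq:three}
\log(p_i/p)\le u,\qquad i=0,1,2 .
\end{equation}
We show that \eqref{eq:three} implies \eqref{eq:gate1} and \eqref{eq:gate2} once $V$ exceeds a constant depending only on $\gamma$.

The case $i=1$ reads $\zeta n-(e^\zeta-1)A\le u$. We have $\zeta/(e^\zeta-1)\ge1-\zeta/2$, and \eqref{eq:theta} gives $\theta_1\ge\gamma\zeta n$. Hence
\begin{equation}\label{eq:nA}
n-A\le\frac{\zeta n}2+\frac u\zeta\le\frac{\theta_1}{2\gamma}+\frac u\zeta .
\end{equation}
The total intensity under $p_0$ is $\theta_t$, because $\sum_{j\ge1}(1+1/q)^{-j}=q$. Integrating \eqref{eq:theta} gives $\int_0^1\theta_t\,dt=n+(V-\theta_1)/\gamma$. Using $\sum_ij_i\le M$ and \eqref{eq:nA}, we obtain
\begin{align*}
\log\frac p{p_0}&=\Bigl(\sum_ij_i\Bigr)\log\Bigl(1+\frac1q\Bigr)+\int_0^1\theta_t\,dt-A\\
&\le\Bigl(1+\frac1\gamma\Bigr)V+\frac u\zeta-\frac{\theta_1}{2\gamma}.
\end{align*}
This proves \eqref{eq:gate1} for large $V$. The left side is at least $-u$ by the case $i=0$, so we also get $\theta_1\le4\gamma V$.

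The function $\log\theta_t$ decreases at rate $\gamma$ and jumps by $\log(1+\gamma/\theta_{t_i})$ at $t_i$. Therefore
\[
\sum_i\log\Bigl(1+\frac\gamma{\theta_{t_i}}\Bigr)=\gamma+\log\frac{\theta_1}V\le\gamma+\log(4\gamma).
\]
Finally, the case $i=2$ reads
\[
\frac{\sqrt V}q\int_0^1Q_t\,dt\le u-\sum_i\log\Bigl(1-\frac{\sqrt V}{\theta_{t_i}}\Bigr).
\]
Uniformly in $\theta\ge\zeta V$, as $V\to\infty$,
\[
-\log\Bigl(1-\frac{\sqrt V}\theta\Bigr)=(1+o(1))\frac{\sqrt V}\gamma\log\Bigl(1+\frac\gamma\theta\Bigr).
\]
The last three displays give
\[
\frac1q\int_0^1Q_t\,dt\le1+\frac{\log(4\gamma)}\gamma+o(1).
\]
Since $\sum_mH_m=\Delta\int_0^1Q_t\,dt$, this proves \eqref{eq:gate2}.

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

Choose $d\in\{0,\dots,n\}$ to maximize $\binom nd(\Delta/E)^d$. The maximum is at least $(1+\Delta/E)^n/(n+1)>1$, so $d\ge1$. Set $x_0=0$, and consider the schedules with exactly $d$ indices $j$ for which $x_j>x_{j-1}$. Such a schedule is specified by these indices and by $d$ increasing values in $(0,\Delta]$. Let $\nu$ be counting measure on the index sets times Lebesgue measure on the values. Its total mass is $\binom nd\Delta^d/d!$.

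Fix $\yv\in\mS_n$ and put $\beta=d/E$. Generate a random schedule by
\[
x_j=\max\{x_{j-1},\,y_j-\xi_j\},\qquad j=1,\dots,n,
\]
where the $\xi_j$ are i.i.d.\ exponential with rate $\beta$. Always $x_{j-1}\le y_j$. Given $x_{j-1}$, we have $x_j=x_{j-1}$ with probability $e^{-\beta(y_j-x_{j-1})}$. The rest of the law of $x_j$ has density $\beta e^{-\beta(y_j-x_j)}$ on $(x_{j-1},y_j)$. So on schedules $\xv\le\yv$ with $d$ increases, the law has density $\beta^de^{-\beta\sum_j(y_j-x_j)}$ with respect to $\nu$. Its mass is at most one, and hence
\[
\nu(\mB(\yv))\le\beta^{-d}e^{\beta E}=(eE/d)^d .
\]

Draw $L$ codewords independently from $\nu$, normalized to mass one. Since $d!\le e\sqrt d\,(d/e)^d$, a codeword falls in any fixed $\mB(\yv)$ with probability at most
\[
\frac{e\sqrt d}{\binom nd(\Delta/E)^d}\le\frac{6n^2}{(1+\Delta/E)^n}\le\frac1L .
\]

Put $\ell=\lceil nk\rceil\ge6$. Suppose some $\mB(\yv)$ contains at least $n+\ell$ codewords, counted by message index. Choose $n$ of them whose coordinatewise maximum $\yv^*$ equals the coordinatewise maximum of all of them. Then $\yv^*\in\mS_n$ and $\yv^*\le\yv$, so at least $\ell$ other codewords lie in $\mB(\yv^*)$.

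There are at most $L^n$ choices of the $n$ message indices. For each fixed choice, $\yv^*$ is independent of the remaining codewords. The event above therefore has probability at most
\[
L^n\binom L\ell L^{-\ell}\le\frac{e^\ell}{\ell!}<1 .
\]
Since $n+\ell\le3nk$, the lemma follows.

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Let $n=\lfloor(k-\sqrt k)/\log4\rfloor$. Assign to each codeword the integers $c_i=\lfloor nx_{\lceil iM/n\rceil}/\Delta\rfloor$, $1\le i\le n$, and put $c_0=0$. These form a nondecreasing sequence in $\{0,\dots,n\}$, and there are $\binom{2n}n\le4^n$ such sequences. So a class of at least $e^{\sqrt k}$ codewords shares one sequence.

Let $I_m$ be the difference between the largest and smallest $m$th coordinates in this class. For real $t\in((i-1)M/n,\,iM/n]$, monotonicity gives $I_{\lceil t\rceil}\le(c_i-c_{i-1}+1)\Delta/n$. Integrating over $t$,
\begin{equation}\label{eq:width}
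\frac1M\sum_mI_m\le\frac{2\Delta}n\to\frac{4\log2}R<\frac3R .
\end{equation}

\emph{Proof of \eqref{eq:pair1}.} By \eqref{eq:width}, the sums $\sum_mx_m$ in the class lie in an interval of length $O(M)$. Splitting it into $\lceil k\rceil$ equal parts gives a subclass of size $N\to\infty$ whose sums agree to within $o(M)$. For $N$ points in an interval of length $I$, each location separates at most $N^2/4$ unordered pairs. The average distance between pairs is thus at most $IN/(2(N-1))$. Summing over $m$, some pair in the subclass satisfies
\[
\sum_m|x_m-x_m'|\le M\Bigl(\frac{2\log2}R+o(1)\Bigr).
\]
The sums of the positive and negative parts of $\xv-\xv'$ differ by $o(M)$, which gives \eqref{eq:pair1}.

\emph{Proof of \eqref{eq:pair2}.} Let $\chi(t)=\operatorname{sgn}(t)\log(1+|t|)$ and
\[
\Omega(\xv,\xv')=\frac1M\sum_m\chi(x_m-x_m').
\]
Then $2d_{\log}=\sum_m\log(1+|x_m-x_m'|)+M|\Omega|$. By Jensen's inequality and \eqref{eq:width}, it suffices to find a pair in the class with $|\Omega|\le1$.

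Suppose there is none. The sign of the antisymmetric function $\Omega$ makes the class a tournament. A tournament on $N$ vertices contains a transitive one on at least $\log_2N$ vertices, as one sees by repeatedly picking a vertex and keeping the larger of its two neighborhoods. Hence there are codewords $\xv^1,\dots,\xv^\ell$ with $\ell\ge\sqrt k$ and $\Omega(\xv^a,\xv^b)>1$ for all $a>b$. Consequently,
\begin{equation}\label{eq:lower}
\sum_{a\ne b}\frac{\Omega(\xv^a,\xv^b)}{a-b}\ge2\sum_{j=1}^{\ell-1}\frac{\ell-j}j\ge2\ell(\log\ell-1).
\end{equation}

We bound the same sum from above with Hilbert's inequality \cite{MV}: for complex $z_1,\dots,z_\ell$,
\[
\Bigl|\sum_{a\ne b}\frac{z_a\bar z_b}{a-b}\Bigr|\le\pi\sum_a|z_a|^2 .
\]
Fix $m$ with $I_m>0$. Extend $\chi$ from $[-I_m,I_m]$, by reflection at the endpoints, to a function of period $4I_m$. The extension is $1$-Lipschitz and has mean zero. Write its Fourier series as $\sum_{j\ne0}\hat\chi_je^{\mathrm i\omega_jt}$, with $\omega_j=\pi j/(2I_m)$. Parseval's identity gives $\sum_j\omega_j^2|\hat\chi_j|^2\le1$. By the Cauchy--Schwarz inequality, $\sum_j|\hat\chi_j|\le2I_m/\sqrt3$. Applying Hilbert's inequality to $z_a=e^{\mathrm i\omega_jx_m^a}$ for each $j$, we get
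\[
\sum_{a\ne b}\frac{\chi(x_m^a-x_m^b)}{a-b}\le2\pi\ell I_m .
\]
This also holds when $I_m=0$. Averaging over $m$ and using \eqref{eq:width}, the left side of \eqref{eq:lower} is at most $6\pi\ell/R$. Thus $\log\ell\le1+3\pi/R$, which is false for large $k$.

\end{document}
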